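\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\cle}{\mathcal E}
\newcommand{\clz}{\mathcal Z}
\newcommand{\cln}{\mathcal N}
\newcommand{\cll}{\mathcal L}
\newcommand{\clg}{\mathcal G}
\newcommand{\clb}{\mathcal B}
\newcommand{\cld}{\mathcal D}
\newcommand{\clq}{\mathcal Q}
\newcommand{\mm}{\mathfrak m}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ve}{\varepsilon}

\begin{document}

\begin{center}
{\bf Minimax Drift Estimation for Diagonalizable Parabolic Equations\\
Driven by Infinite Dimensional Mixed Fractional Brownian Motion\\
with Unknown Hurst Indices Larger than $1/2$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Abstract:} Drift estimation for diagonalizable stochastic parabolic equations was studied by Huebner and Rozovskii (1995) for white noise, by Cialenco et al.\ (2009) for fractional noise and by Prakasa Rao (2021) for mixed fractional noise, always with a known noise law. Here the noise is a cylindrical Brownian motion plus any number of fractional components. Their Hurst indices are unknown points of a compact set $\cle\subset(1/2,1]$, and their spatial covariances are unknown operators with a bounded sum. For eigenvalues of at least polynomial growth, we construct an asymptotically normal estimator which has the same rate as for white noise. Under a regularity condition, satisfied by eigenvalues of power type, it is locally asymptotically minimax for bounded losses. The exact minimax constant is determined by the harmonic measure of the part of $\cle$ above $3/4$. For the heat equation and $\cle=[3/4,1]$, the best possible efficiency in dimensions $1,2,3$ is about $0.71$, $0.50$, $0.37$.

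\section{Introduction}

The drift of a stochastic parabolic equation can often be estimated consistently from one trajectory on a fixed interval $[0,T]$, because the solution has infinitely many Fourier modes. Suppose that the first $N$ modes are observed and that
\begin{equation}\label{modes}
du_j(t)=-\mu_j(\theta)u_j(t)\,dt+d\tilde W_j(t),\quad u_j(0)=0,\qquad \mu_j(\theta)=\rho_j+\theta\nu_j .
\end{equation}
For independent Wiener processes $\tilde W_j$, Huebner et al.\ (1993) and Huebner and Rozovskii (1995) found that the problem is governed by the information
\begin{equation}\label{info}
I_N=I_N(\theta)=\frac T2\sum_{j=1}^N\frac{\nu_j^2}{\mu_j(\theta)} .
\end{equation}
The maximum likelihood estimator is consistent exactly when $I_N\to\infty$, and its asymptotic variance is then $1/I_N$. Cialenco et al.\ (2009) obtained the same criterion for fractional Brownian motions (fBm) with a known Hurst index $H\ge1/2$, and asked how to proceed when $H$ has to be estimated as well. Minimum contrast and least squares estimators for fractional noise were studied by K\v r\'\i\v z (2019) and by K\v r\'\i\v z and \v Snup\'arkov\'a (2022). Cialenco (2018) surveys the subject.

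Prakasa Rao (2021) introduced the model in which $\tilde W_j=W_j+W_j^H$ is a mixed fractional Brownian motion (mfBm), with a known index $H\in(3/4,1)$ as the basic case. His estimator uses the kernel $g_H$ of the fundamental martingale of Cai et al.\ (2016), as does that of Chigansky and Kleptsyna (2019) for a single process. The assumption that the noise is known is a serious one here. By the theorem of Cheridito (2001), a mfBm with $H>3/4$ is equivalent in law to a Wiener process. No single mode therefore determines $H$, or even whether a fractional component is present. Yet this component cannot be ignored. It gives the Brownian score of the $j$-th mode a mean of order $\nu_j\mu_j^{1-2H}$, and these means add up. For the coefficient of $u$ in the two-dimensional heat equation their sum has order $N^{2-2H}$, while $I_N$ has order $\log N$.

Unknown Hurst indices have been treated for real-valued processes with finitely many components. See Cai and Zhang (2025) for the mixed fractional Ornstein-Uhlenbeck process, and Maleki Almani and Sottinen (2024) and Al-Harby and Mliki (2026) for the multi-mixed processes of Maleki Almani and Sottinen (2023). In infinite dimensions every mode may have its own index and weight, and we meet the incidental parameter problem of Neyman and Scott (1948).

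The purpose of this article is to find the exact price of not knowing the fractional part of the noise. We let the Hurst indices range over a compact set $\cle\subset(1/2,1]$. The fractional components may be infinite in number and correlated across the modes, provided that their total covariance is bounded by a multiple of the Brownian one. If $\mu_j$ grows at least like a power of $j$, the criterion $I_N\to\infty$ remains necessary and sufficient for consistency, and there is an estimator with asymptotic variance $1/(\eta I_N)$, uniformly over all these noises (Theorem 4.2). Here
\begin{equation}\label{eta}
\eta=\int_{|y|>\tau}\frac{dy}{\cosh\pi y}=\frac4\pi\arctan e^{-\pi\tau},
\end{equation}
and $\tau\ge0$ is given by the potential theory of $\cle\cap(3/4,1]$. For regular eigenvalues, in particular for power laws, no estimator does better in the local minimax sense, even if each mode is known to be driven by an ordinary mfBm $W_j+\sigma_jW_j^{H_j}$ (Theorem 4.3). For a second order equation in dimension $d$ and $\cle=[3/4,1]$,
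\begin{equation}\label{tauheat}
\tau^2=\tfrac18\Big(\sqrt{1+4d^2/\pi^2}-1\Big).
\end{equation}
Unknown indices in $(1/2,3/4]$ cost nothing, whereas an interval $[3/4,H_1]$, however short, costs a fixed fraction of the information for such an equation. Nothing is lost in any dimension if and only if $\cle\cap(3/4,1]$ has logarithmic capacity zero. Section 5 gives the exact constant when all the modes share one unknown mixture, for eigenvalues and information with power asymptotics.

The proofs use several earlier ideas. Approximately unbiased estimating equations for incidental parameters appear in Dhaene and Weidner (2023). The duality between bias reduction and least favourable alternatives is that of Donoho and Liu (1991), and priors built from approximation theory were used by Lepski et al.\ (1999). Our Blaschke products come from the classical discretization of equilibrium measures (cf.\ Saff and Totik (1997)) and from the points of Newman (1964). The new step is Theorem 3.2. It shows that fractional noise can imitate a change of drift at all Mellin frequencies below $\tau$, and at none above.

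\section{Properties of equations driven by an infinite dimensional mfBm}

Let $\{e_j\}$ be an orthonormal basis of a Hilbert space ${\bf H}$, and let $\mathcal A_0e_j=\rho_je_j$ and $\mathcal A_1e_j=\nu_je_j$ with known eigenvalues. We consider
\begin{equation}\label{spde}
du+(\mathcal A_0+\theta\mathcal A_1)u\,dt=d\tilde W,\quad 0\le t\le T,\quad u(0)=0,
\end{equation}
in the coordinate sense (\ref{modes}). The parameter lies in a compact interval $\Theta$ of positive length. The following condition is assumed throughout.

\head{(A)} There are positive numbers $\lambda_j\to\infty$ and $c,C>0$ such that $c\lambda_j\le\mu_j(\theta)\le C\lambda_j$ for all $j\ge1$ and $\theta\in\Theta$, and
$$\gamma=\limsup_{j\to\infty}\frac{\log j}{\log\lambda_j}<\infty .$$

Up to relabelling and discarding finitely many modes, these are the parabolicity and summability conditions of Cialenco et al.\ (2009) and Prakasa Rao (2021). They imply $|\nu_j|\le C\lambda_j$. For an elliptic operator of order $2m$ in dimension $d$ one has $\gamma=d/(2m)$. We put $\kappa=\gamma/2$. The constants $c,C$ may change from line to line.

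\head{Definition:} Let $\cle\subset(1/2,1]$ be compact and let $M>0$. The class $\cln$ consists of the noises
\begin{equation}\label{noise}
\tilde W=W+\sum_{k\ge1}Q_k^{1/2}W^{H_k},\qquad H_k\in\cle,\quad Q_k\ge0,\quad \sum_kQ_k\le M\,\Id .
\end{equation}
Here $W$ is a cylindrical Brownian motion on ${\bf H}$, the $W^{H_k}$ are cylindrical fBm's, and all are independent. The operators $Q_k$ need not be diagonal. Two subclasses have independent coordinates:
$$\cln_1:\ \ \tilde W_j=W_j+\sigma_jW_j^{H_j},\ \ \sigma_j^2\le M;\qquad
\cln_c:\ \ \tilde W_j=W_j+\sum_k\sigma_kW_j^{H_k},\ \ \sum_k\sigma_k^2\le M .$$

A known nonzero factor in front of each $d\tilde W_j$, as in Section 3 of Prakasa Rao (2021), is removed by rescaling $u_j$. Replacing $u(t)$ by $T^{-1/2}u(Tt)$ multiplies $\rho_j$ and $\nu_j$ by $T$, preserves $I_N$, and multiplies $Q_k$ by $T^{2H_k-1}$. Neither our estimators nor our limits depend on $M$. Hence we take $T=1$ from now on.

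\head{Quadratic forms:} Let $\xi_j$ be the generalized derivative of $\tilde W_j$. Let $K_H$ be the operator on $L_2(0,1)$ with kernel $k_H(t-s)$, where $k_H(r)=H(2H-1)|r|^{2H-2}$. With $H_*=\min\cle$,
\begin{equation}\label{kint}
\int_{|r|<\ve}k_H(r)\,dr\le2\ve^{2H_*-1},\qquad 0<\ve\le1,\quad H\in\cle .
\end{equation}
In particular $0\le K_H\le2\,\Id$. The covariance operator of $(\xi_1,\dots,\xi_N)$ is $\Sigma=\Id+K$, where $K$ has the blocks $K_{ij}=\sum_k(Q_ke_i,e_j)K_{H_k}$. Thus $0\le K\le2M\,\Id$.

For Hilbert-Schmidt operators $B_j$ and $B=\oplus_{j\le N}B_j$, let $\clq(B)$ be the corresponding double Wiener integral. When $\sum_j\langle B_j\xi_j,\xi_j\rangle$ is defined pathwise, as it will be below, $\clq(B)$ is this form minus its mean $\sum_j\tr(B_j(\Id+K_{jj}))$. We have
\begin{equation}\label{var}
E\,\clq(B)^2\le2(1+2M)^2\sum_j\|B_j\|_{\HS}^2 .
\end{equation}
For symmetric $B$, the variable $\clq(B)$ has the law of $\sum_id_i(Z_i^2-1)$, where the $d_i$ are the eigenvalues of $\Sigma^{1/2}B\Sigma^{1/2}$. Here and below $Z,Z_1,Z_2,\dots$ are independent standard Gaussian variables. The symbol $\|\cdot\|$ denotes the $L_2$ norm or the operator norm.

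For $f\in L_2(\mathbb R)$, let $T_\mu f$ be the operator on $L_2(0,1)$ with kernel $f(\mu(t-s))$. Let $A_\mu$ be the one obtained from $f(r)=e^{-r}1_{r>0}$. Then $u_j=A_j\xi_j$, where $A_j=A_{\mu_j(\theta)}$.

\head{Lemma 2.1:} {\it For real $f,f_1\in L_2(\mathbb R)$, the quantities
$$\mu\tr\big((T_\mu f)^*T_\mu f_1\big)-\int ff_1,\qquad \mu\|T_\mu f\|^2,\qquad \mu\sup_{H\in\cle}\|K_H^{1/2}T_\mu f\|_{\HS}^2$$
are bounded in $\mu>0$ and tend to zero as $\mu\to\infty$. Moreover}
\begin{equation}\label{Abounds}
\|A_\mu\|\le\frac1\mu,\qquad 0\le\frac1{2\mu}-\|A_\mu\|^2_{\HS}\le\frac1{4\mu^2},\qquad \|K_H^{1/2}A_\mu^*\|_{\HS}^2\le\mu^{-2H}.
\end{equation}

\head{Proof:} The trace multiplied by $\mu$ equals $\int(1-|r|/\mu)_+f(r)f_1(r)\,dr$. This gives the first assertion and the bound on $\|A_\mu\|_{\HS}$. The norm of $T_\mu f$ is at most $\|f\|/\sqrt\mu$ and at most $\|f\|_{L_1}/\mu$. The second assertion follows by density. Finally,
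$$\mu\|K_H^{1/2}T_\mu f\|_{\HS}^2\le\int_{-1}^1k_H(r)R(\mu r)\,dr,\qquad R(y)=\int|f(v)f(v+y)|\,dv .$$
The function $R$ is bounded and vanishes at infinity, so (\ref{kint}) gives the third assertion. For $A_\mu^*$ we have $R(y)=e^{-|y|}/2$, and the integral is at most $H\Gamma(2H)\mu^{1-2H}\le\mu^{1-2H}$.

\medskip
We shall use the lemma together with an elementary fact. If $I_N\to\infty$, and the numbers $a_{jN}$ are bounded and tend to zero as $j,N\to\infty$, then
\begin{equation}\label{toep}
\sum_{j\le N}a_{jN}\,\nu_j^2/\mu_j=o(I_N).
\end{equation}

\head{Remarks:} For a known noise in $\cln_1$ or $\cln_c$, the Fisher information of the $j$-th mode is $\nu_j^2\|(\Id+K_{jj})^{-1/2}A_j(\Id+K_{jj})^{1/2}\|^2_{\HS}$. If $I_N\to\infty$, Lemma 2.1 and (\ref{toep}) show that the total is asymptotic to $I_N$. Thus $\eta$ in (\ref{eta}) measures efficiency relative to full knowledge of the noise.

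\section{Approximation by mixtures of powers}

To first order, a change of $\mu_j$ acts like a term $e^{-\mu_j|t-s|}$ in the covariance of the noise. A fractional component adds a term $|t-s|^{2H-2}$. We therefore have to know how well $e^{-\mu t}$ can be approximated by sums of powers with coefficients of limited size. Put
$$\clz=\{2H-\tfrac32:H\in\cle\}\subset(-\tfrac12,\tfrac12],\qquad \clz_+=\clz\cap(0,\infty).$$
The map $(U\varphi)(x)=e^{-x/2}\varphi(e^{-x})$ is unitary from $L_2(0,\infty)$ onto $L_2(\mathbb R)$. It turns $\sqrt\mu\,\varphi(\mu\,\cdot)$ into $(U\varphi)(\cdot-\log\mu)$. It also turns the power $t^{2H-2}=t^{z-1/2}$, $0<t<1$, into $e^{-zx}$, $x>0$. We write
$$\hat f(y)=\int e^{-ixy}f(x)\,dx,\qquad \cll f(s)=\int_0^\infty e^{-sx}f(x)\,dx ,$$
and we extend functions on $(0,\infty)$ by zero.

\head{The critical frequency:} The Green function of the right half-plane with pole $w>0$ is $\clg(z,w)=\log|(z+w)/(z-w)|$. For a finite positive measure $\mm$ on $(0,1/2]$, let
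$$\clg\mm(z)=\int\clg(z,w)\,\mm(dw),\qquad P\mm(y)=\int\frac{2w}{w^2+y^2}\,\mm(dw).$$
Call $\mm$ {\it admissible} if it has compact support in $\clz_+$ and $\clg\mm\le1$ on $(0,\infty)$. Define
\begin{equation}\label{tau}
p(y)=\sup_{\mm\ {\rm admissible}}P\mm(y),\qquad \tau=\inf\{y>0:\kappa\,p(y)\le1\},
\end{equation}
and define $\eta$ by (\ref{eta}). Since $\clg(1,w)\ge2w$, we have $p(y)\le y^{-2}$. Hence $\tau<\infty$ and $\eta>0$. For $y<y'$ we have $p(y')\le p(y)(\frac14+y^2)/(\frac14+y'^2)$. Therefore
\begin{equation}\label{strict}
\kappa p(y)>1\quad(0<y<\tau),\qquad \kappa p(y)<1\quad(y>\tau).
\end{equation}

We use two classical facts about a compact set $\clz'\subset(0,\infty)$ (cf.\ Saff and Totik (1997), Sections II.5 and III.1). By Frostman's theorem, $\clz'$ carries an equilibrium measure, whose Green potential is at most $1$ everywhere and equals $1$ on $\clz'$ outside a set of capacity zero. By Evans's theorem, if $\clz'$ is nonempty and has capacity zero, it carries a probability measure whose potential is infinite on $\clz'$.

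For positive numbers $z_i$ with a finite sum, let
$$B(s)=\prod_i\frac{s-z_i}{s+z_i},\qquad P_B(y)=\sum_i\frac{2z_i}{z_i^2+y^2}.$$
We call $B$ a Blaschke product. For real $y\ne0$,
\begin{equation}\label{phase}
|B(iy)|=1,\qquad \frac d{dy}B(iy)=-iP_B(y)B(iy),\qquad |P_B'(y)|\le\frac{2}{|y|}P_B(y).
\end{equation}

\head{Lemma 3.1:} {\it (i) Let $y_1>\tau$. There is $c>0$ such that, for all large $L$, some Blaschke product satisfies
$$\sup_{\clz_+}|B|\le e^{-(\kappa+c)L},\qquad P_B(y)\le(1-c)L\quad(|y|\ge y_1).$$
(ii) Let $0<y_1<\tau$. There is $c>0$ such that, for all large $L$, some Blaschke product with $O(L)$ zeros, all in $\clz\cap[c,1/2)$, satisfies}
$$\min_i\prod_{l\ne i}\Big|\frac{z_i-z_l}{z_i+z_l}\Big|\ge e^{-(\kappa-c)L},\qquad P_B(y)\ge(1+c)L\quad(|y|\le y_1).$$

\head{Proof:} As $P_B$ decreases in $|y|$, it suffices to bound it at $y_1$.

(i) By (\ref{strict}) we can choose $\kappa'>\kappa$ with $\kappa'p(y_1)<1$. Put $n=\kappa'L$, fix a small $\ve>0$, and let $\mm_0$ be the equilibrium measure of $\clz'=\clz\cap[\ve,1/2]$. It is admissible. The subset of $\clz'$ where $\clg\mm_0<1$ is a countable union of compact sets of capacity zero. So there is a measure $\mm_1$ on $\clz'$, of mass at most $1$, whose potential is infinite on that subset. Then $\mm=(1+\ve)\mm_0+\ve\mm_1$ satisfies
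$$\clg\mm>1\ \mbox{ on }\clz',\qquad P\mm(y_1)\le(1+\ve)p(y_1)+\ve/y_1 .$$
By monotone convergence and compactness, the first inequality persists when $\clg$ is replaced by the continuous kernel $\min(\clg,R)$ with $R$ large. For each $n$ choose finitely many points $z_i\in\clz'$, repetitions allowed, so that $n^{-1}\sum_i\delta_{z_i}\to\mm$ weakly. The truncated potentials converge uniformly on $\clz'$. Hence $\sum_i\clg(z,z_i)\ge n$ on $\clz'$ for large $n$.

Now add the zeros $\ve e^{-l/n}$, $l\ge0$. We have $\clg(z,w)\ge2w/z$ for $w<z$. So for $0<z\le\ve$ the new zeros contribute at least $2\sum_{l\ge1}e^{-l/n}\ge n$ to $-\log|B(z)|$. They contribute at most $2\ve(n+1)/y_1^2$ to $P_B(y_1)$. Thus $|B|\le e^{-\kappa'L}$ on $\clz_+$, and
$$\limsup_{L\to\infty}P_B(y_1)/L\le\kappa'\big((1+\ve)p(y_1)+\ve/y_1+2\ve/y_1^2\big)<1$$
if $\ve$ is small enough.

(ii) Choose $\kappa'<\kappa$ and an admissible $\mm$ with $\kappa'P\mm(y_1)>1$. An admissible measure has no atoms, so we may assume that its support omits $1/2$. Put $n=\kappa'L$. For $1\le i\le n\mm(\clz)$, let $z_i$ be the least point with $\mm((0,z_i])=i/n$. It lies in the support of $\mm$. The function $\clg(z_i,\cdot)$ increases on $(0,z_i)$ and decreases on $(z_i,\infty)$. Hence, for $l\ne i$, $\clg(z_i,z_l)$ is at most $n\int\clg(z_i,w)\,\mm(dw)$, the integral being taken between $z_l$ and its neighbour on the side of $z_i$. Summing over $l$ gives
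$$\sum_{l\ne i}\clg(z_i,z_l)\le n\,\clg\mm(z_i)\le\kappa'L .$$
Also $n^{-1}\sum_i\delta_{z_i}\to\mm$ weakly, so $P_B(y_1)/L\to\kappa'P\mm(y_1)>1$.

\head{Theorem 3.2:} {\it Let $f\in L_2(\mathbb R)$ be real and let $f_L=f(\cdot-L)$. Let $(L,\Lambda)$ run through a sequence of pairs of positive numbers with $L\to\infty$.

(i) If $\hat f=0$ a.e.\ on $[-\tau,\tau]$ and $\limsup L^{-1}\log\Lambda\le\kappa$, then
$$\inf_{v\in C_c^\infty(0,\infty)}\Big\{\|v-f_L\|+\Lambda\sup_{z\in\clz}|\cll v(z)|\Big\}\to0 .$$

(ii) If $\hat f=0$ a.e.\ outside $[-\tau,\tau]$ and $\liminf L^{-1}\log\Lambda\ge\kappa$, then there are finite real sums $F(x)=\sum_ic_ie^{-z_ix}$, $x>0$, such that $\|F-f_L\|\to0$ and}
\begin{equation}\label{coef}
z_i\in\clz\cap[1/L,1/2),\qquad \sum_i|c_i|\le\Lambda .
\end{equation}

\head{Proof:} Both assertions say that an infimum tends to zero, and both infima are $1$-Lipschitz in $f$. We may therefore assume that $\hat f$ is smooth and compactly supported. In case (i) we take its support in $\{|y|\ge y_1\}$ with $y_1>\tau$. In case (ii), which is trivial for $\tau=0$, we take it in $\{0<|y|\le y_1\}$ with $y_1<\tau$. Let $B$ be given by the corresponding part of Lemma 3.1, and put
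$$w(x)=\frac1{2\pi}\int e^{iy(x-L)}\,\overline{B(iy)}\,\hat f(y)\,dy .$$
By (\ref{phase}), the phase in this integral has derivative $\omega_x(y)=x-L+P_B(y)$. Let $x<0$ in case (i) and $x>0$ in case (ii). On the support of $\hat f$ we then have $|\omega_x|\ge|x|+cL$ and $|\omega_x'|\le CP_B\le C|\omega_x|$. One integration by parts gives $|w(x)|\le C/(|x|+L)$. Hence
\begin{equation}\label{side}
\|w1_{x<0}\|\to0\ \mbox{ in case (i)},\qquad \|w1_{x>0}\|\to0\ \mbox{ in case (ii)}.
\end{equation}
Note also that $\|f_L1_{x<0}\|\to0$.

(i) By the Paley-Wiener theorem there is $v_0\in L_2(0,\infty)$ with $\cll v_0=B\,\cll w$. Plancherel's theorem gives $\|v_0-f_L\|=\|w1_{x<0}\|\to0$. Further, $\|w\|_{L_1}\le C(\|\hat w\|+\|\hat w'\|)\le CL$. So $\cll v_0$ is bounded in the half-plane, and
\begin{equation}\label{small}
\Lambda\sup_{\clz_+}|\cll v_0|\le CL\Lambda e^{-(\kappa+c)L}\to0 .
\end{equation}
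It remains to pass to $C_c^\infty$ and to include the points $z\le0$. Apply the Hahn-Banach theorem to the subspace of pairs $(v,\cll v|_\clz)$ in $L_2(0,\infty)\oplus C(\clz)$. It shows that the infimum in (i), with $f_L1_{x>0}$ in place of $f_L$, equals $\langle F,f_L\rangle$ for some function
$$F(x)=\int_\clz e^{-zx}\,\mm(dx'),\quad x>0,\qquad \|F\|\le1,$$
where $z$ is the variable of integration and $\mm$ is a signed measure of total variation at most $\Lambda$.

We claim that $\mm$ is carried by $\clz_+$. For ${\rm Re}\,s>1/2$ we have $\cll F(s)=\int(s+z)^{-1}\mm(dz)$. By continuation this holds in the right half-plane off the real axis. As $F\in L_2$, the left side is analytic in the whole half-plane. The Stieltjes inversion formula then shows that $\mm$ vanishes on $(-\infty,0)$. Consequently $\mm(\{0\})=\lim_{x\to\infty}F(x)=0$, which proves the claim.

For $\ve>0$, Fubini's theorem gives $\langle e^{-\ve x}F,v_0\rangle=\int\cll v_0(z+\ve)\,\mm(dz)$. Letting $\ve\to0$ and using (\ref{small}), we get $\langle F,v_0\rangle\to0$. Hence $\langle F,f_L\rangle\to0$.

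(ii) Let $F=\sum_ic_ie^{-z_ix}$ be the orthogonal projection of $f_L1_{x>0}$ onto the span of the $e^{-z_ix}$, where the $z_i$ are the zeros of $B$. The orthogonal complement of this span consists of the functions with Laplace transform $B\,\cll v$, $v\in L_2(0,\infty)$. Such a function has norm $\|v\|$, and its inner product with $f_L$ is $\langle v,w\rangle$. Therefore $\|F-f_L1_{x>0}\|=\|w1_{x>0}\|\to0$.

Let $B_i$ be $B$ without its $i$-th factor, and define $v_i$ by $\cll v_i(s)=2z_iB_i(s)/(s+z_i)$. Then $\|v_i\|=\sqrt{2z_i}\le1$ and $\langle F,v_i\rangle=c_iB_i(z_i)$. Lemma 3.1(ii) now gives $\sum_i|c_i|\le CLe^{(\kappa-c)L}\|f\|$, which is at most $\Lambda$ for large $L$.

\medskip
We return to the variable $t$. For real $\varphi\in L_2(0,\infty)$ write $\varphi=\varphi^0+\varphi^1$, where the Fourier transform of $U\varphi^0$ is that of $U\varphi$ restricted to $[-\tau,\tau]$. For $\phi\in C_c^\infty(0,1)$ put
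$$\clb(\phi)=\sup_{H\in\cle}\Big|\int_0^1(1-t)\phi(t)\,t^{2H-2}dt\Big| .$$

\head{Corollary 3.3:} {\it Let $(\mu,\Lambda)$ run through a sequence with $L=\log\mu\to\infty$.

(i) If $\limsup L^{-1}\log\Lambda\le\kappa$, then the infimum over $\phi\in C_c^\infty(0,1)$ of
\begin{equation}\label{convex}
\sqrt\mu\,\big\{\|\phi-\varphi^1(\mu\,\cdot)\|+\Lambda\clb(\phi)\big\}
\end{equation}
tends to zero.

(ii) If $\liminf L^{-1}\log\Lambda\ge\kappa$, then there are sums $k(t)=\sum_ic_it^{z_i-1/2}$ which satisfy (\ref{coef}) and for which $\|k-\sqrt\mu\,\varphi^0(\mu\,\cdot)\|_{L_2(0,1)}\to0$.}

\head{Proof:} Part (ii) is Theorem 3.2(ii) for $f=U\varphi^0$. For (i), apply Theorem 3.2(i) to $f=U\varphi^1$ with $\log(\mu/2)$ in place of $L$. With the resulting $v$, put $\phi_0=\mu^{-1/2}U^{-1}(v(\cdot-\log2))$. This function is supported in $(0,1/2)$ and satisfies
$$\sqrt\mu\,\|\phi_0-\varphi^1(\mu\,\cdot)\|\to0,\qquad \sqrt\mu\int\phi_0(t)t^{z-1/2}dt=2^{-z}\cll v(z).$$
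Take $\phi(t)=\phi_0(t)/(1-t)$. Then $\sqrt\mu\,\Lambda\clb(\phi)\to0$. By dominated convergence,
$$\sqrt\mu\,\|\phi-\phi_0\|\le2\sqrt\mu\,\|\min(t,1)\varphi^1(\mu t)\|+o(1)\to0 .$$

\medskip
For $\varphi(t)=e^{-t}$ the Fourier transform of $U\varphi$ is $\Gamma(\frac12+iy)$, and $|\Gamma(\frac12+iy)|^2=\pi/\cosh\pi y$. We denote the corresponding $\varphi^1$ by $\chi$. Thus
\begin{equation}\label{chi}
\chi(t)=e^{-t}-\frac1{2\pi}\int_{-\tau}^\tau\Gamma(\tfrac12+iy)\,t^{-1/2-iy}dy,\qquad \|\chi\|^2=\int_0^\infty\chi(t)e^{-t}dt=\frac\eta2 .
\end{equation}

\head{Proposition 3.4:} {\it The function $p$ vanishes identically if and only if $\cle\cap(3/4,1]$ has capacity zero. If $\cle=[H_0,H_1]$ with $H_1>\max(H_0,3/4)$, then
\begin{equation}\label{pint}
p(y)=\frac{a}{{\bf K}(b/a)\sqrt{(a^2+y^2)(b^2+y^2)}},\qquad a=2H_1-\tfrac32,\quad b=(2H_0-\tfrac32)_+ ,
\end{equation}
where ${\bf K}(r)=\int_0^1((1-s^2)(1-r^2s^2))^{-1/2}ds$.}

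\head{Proof:} A nonzero admissible measure exists exactly when $\clz_+$ has a compact subset of positive capacity. This proves the first assertion.

Let $b>0$. The Schwarz-Christoffel integral
$$\frac a{{\bf K}(b/a)}\int_0^s\frac{dw}{\sqrt{(a^2-w^2)(b^2-w^2)}}$$
maps the first quadrant onto a rectangle. Its real part $\omega$ vanishes on the imaginary axis and at infinity, equals $1$ on $[b,a]$, and has zero normal derivative on the rest of the positive axis. After reflection, $\omega$ is the harmonic measure of the slit $[b,a]$ in the right half-plane, that is, the equilibrium potential of $[b,a]$. For admissible $\mm$ we have $\clg\mm(x+iy)\le\clg\mm(x)\le1$, so $\clg\mm\le\omega$ by the maximum principle. Since $P\mm(y)=\lim_{x\downarrow0}\clg\mm(x+iy)/x$, we get $p(y)=\partial_x\omega(iy)$, which is (\ref{pint}). The case $b=0$ follows by letting $b\downarrow0$, because admissible measures have compact support in $\clz_+$.

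\section{Parametric estimation when the Hurst indices are unknown}

Assume that $I_N\to\infty$. For a function $\phi$ on $(0,1)$, let $[\phi]$ be the operator with kernel $\phi(|t-s|)$. Then $\|[\phi]\|_{\HS}^2\le2\|\phi\|^2$. For $\phi\in C_c^\infty(0,1)$ the kernel is smooth, and
\begin{equation}\label{bias}
\tr[\phi]=0,\qquad |\tr([\phi]K_{jj})|\le2M\clb(\phi).
\end{equation}

\head{A preliminary estimator:} If $\nu_j/\lambda_j\to0$, let $\tilde\theta_N$ be a fixed point of $\Theta$. Otherwise fix $c>0$ such that $|\nu_i|\ge c\lambda_i$ for infinitely many $i$, and let $i$ be the largest such index not exceeding $N$. Divide $\Theta$ into $\lceil\log\lambda_i\rceil$ equal parts. Let $\tilde\theta_N$ be the grid point nearest to the solution $\theta'$ of
$$2\mu_i(\theta')\int_0^1u_i^2(t)\,dt=1 .$$
By (\ref{var}) and (\ref{Abounds}), $2\mu_i(\theta)\int_0^1u_i^2dt=1+O_P(\lambda_i^{1-2H_*}+\lambda_i^{-1/2})$, uniformly over $\Theta$ and $\cln$. Hence $\theta'-\theta$ is of smaller order than the mesh. With probability tending to one, $\tilde\theta_N$ is therefore one of the at most three grid points within one mesh of $\theta$. This rounding device is due to Le Cam.

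\head{Estimating equations:} For a trial value $\theta'$, form the residuals
$$X_j^{\theta'}(t)=u_j(t)+\mu_j(\theta')\int_0^tu_j(s)\,ds .$$
Suppose that non-random functions $\phi_j^\vartheta\in C_c^\infty(0,1)$, $j\le N$, are given for every $\vartheta\in\Theta$. Take $\vartheta=\tilde\theta_N$ and put
\begin{equation}\label{psi}
\Psi_N(\theta')=\sum_{j=1}^N\int_0^1\!\!\int_0^t\phi_j^{\vartheta}(t-s)\,dX_j^{\theta'}(s)\,dX_j^{\theta'}(t).
\end{equation}
The integrals are defined pathwise by integration by parts, and $\Psi_N$ is a polynomial of degree at most two. We define $\hat\theta_N$ as its real root nearest to $\tilde\theta_N$. If there is no unique such root, we put $\hat\theta_N=\tilde\theta_N$.

\head{Lemma 4.1:} {\it Let the true value $\theta\in\Theta$ and the noise in $\cln$ depend on $N$. Suppose that $\eta'>0$ and non-random functions $g_j\in L_2(0,1)$, which may depend on $N$, satisfy
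\begin{gather}
\tfrac12\sum_j\|[g_j]\|_{\HS}^2\sim\eta'I_N,\qquad \sum_j\nu_j\tr([g_j]A_j)\sim\eta'I_N,\label{ca}\\
\sum_j\Big(\|[g_j]\|^2+\sup_{H\in\cle}\|K_H^{1/2}[g_j]\|_{\HS}^2\Big)=o(I_N).\label{cb}
\end{gather}
Suppose further that
\begin{equation}\label{cc}
\sum_j\|\phi_j^\vartheta-g_j\|^2=o(I_N),\qquad \sum_j\tr([\phi_j^\vartheta]K_{jj})=o(\sqrt{I_N})
\end{equation}
for every non-random sequence $\vartheta=\vartheta_N$ such that $\mu_j(\vartheta)/\mu_j(\theta)\to1$ as $j,N\to\infty$. Then $\sqrt{\eta'I_N}\,(\hat\theta_N-\theta)\to Z$ in law.}

\head{Proof:} First fix such a sequence $\vartheta$, and write $\Phi_j=[\phi_j^\vartheta]$. Then $\sum_j\|\Phi_j\|^2_{\HS}=O(I_N)$. The derivative of $X_j^{\theta'}$ is $\xi_j+(\theta'-\theta)\nu_ju_j$. Hence $\Psi_N(\theta+x)=S_0+S_1x+S_2x^2$, where
$$S_0=\tfrac12\sum_j\langle\Phi_j\xi_j,\xi_j\rangle,\quad S_1=\sum_j\nu_j\langle\Phi_j\xi_j,u_j\rangle,\quad S_2=\tfrac12\sum_j\nu_j^2\langle\Phi_ju_j,u_j\rangle .$$

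Let $G=\oplus_j[g_j]$. By (\ref{var}), (\ref{bias}) and (\ref{cc}),
\begin{equation}\label{S0}
S_0=\tfrac12\clq(G)+o_P(\sqrt{I_N}).
\end{equation}
Since $(\Sigma^{1/2}-\Id)^2\le K$, condition (\ref{cb}) gives
$$\|\Sigma^{1/2}G\Sigma^{1/2}-G\|_{\HS}^2\le C\tr(GKG)=C\sum_j\tr([g_j]K_{jj}[g_j])=o(I_N).$$
So the eigenvalues $d_i$ of $\Sigma^{1/2}G\Sigma^{1/2}$ satisfy $\frac12\sum_id_i^2\sim\eta'I_N$ and $\max_id_i^2=o(I_N)$. Lyapunov's theorem shows that $\frac12\clq(G)/\sqrt{\eta'I_N}\to Z$ in law.

Next, $ES_1=\sum_j\nu_j\tr(\Phi_jA_j)+\sum_j\nu_j\tr(\Phi_jK_{jj}A_j^*)$. The first sum is asymptotic to $\eta'I_N$ by (\ref{ca}), (\ref{cc}) and the Cauchy-Schwarz inequality. By (\ref{Abounds}) and (\ref{toep}), the second is in modulus at most
$$C\sqrt{I_N}\,\Big(\sum_j\nu_j^2\|K_{jj}^{1/2}A_j^*\|_{\HS}^2\Big)^{1/2}=o(I_N).$$
By (\ref{var}), the variance of $S_1$ is at most $C\sum_j\nu_j^2\mu_j^{-2}\|\Phi_j\|_{\HS}^2=O(I_N)$. Hence $S_1/(\eta'I_N)\to1$ in probability. Finally,
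$$E|S_2|\le C\sum_j\nu_j^2\|\Phi_jA_j\|_{\HS}\|A_j\|_{\HS}\le C\sqrt{I_N}\,\Big(\sum_j\nu_j^4\mu_j^{-3}\Big)^{1/2}.$$
This is always $O(I_N)$, and it is $o(I_N)$ if $\nu_j/\lambda_j\to0$.

With probability tending to one, $\tilde\theta_N$ coincides with one of at most three non-random sequences $\vartheta_N$ of the permitted kind. The leading term in (\ref{S0}) does not depend on $\vartheta$. So all these conclusions in probability hold for $\vartheta=\tilde\theta_N$. With probability tending to one, the polynomial then has the root
$$x_1=\frac{-2S_0}{S_1+\sqrt{S_1^2-4S_0S_2}}=-\frac{S_0}{\eta'I_N}\,(1+o_P(1)),$$
and any other root has modulus at least $S_1/(2|S_2|)$. In both cases of the construction of $\tilde\theta_N$ we have $(|\tilde\theta_N-\theta|+|x_1|)\,S_2/S_1\to0$ in probability. Hence $\hat\theta_N=\theta+x_1$ with probability tending to one, and the lemma follows.

\head{Limiting distribution:} We now choose the functions in (\ref{psi}). Consider the convex functional (\ref{convex}) with
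$$\varphi^1=\chi,\qquad \mu=\mu_j(\vartheta),\qquad \Lambda=\Lambda_j=\sqrt j\,\log(j+1).$$
Take $\phi\in C_c^\infty(0,1)$ which comes within $1/j$ of its infimum, and put $\phi_j^\vartheta=\nu_j\phi$. The resulting estimator uses only the eigenvalues and the set $\cle$. It involves neither estimates of the Hurst indices nor the kernels $g_H$.

\head{Theorem 4.2:} {\it Suppose that (A) holds. If $\sum_j\nu_j^2/\lambda_j=\infty$, then
$$\sqrt{\eta I_N(\theta)}\,(\hat\theta_N-\theta)\to Z\quad\mbox{in law as }N\to\infty,$$
uniformly over $\theta\in\Theta$ and over all noises in $\cln$. If $\sum_j\nu_j^2/\lambda_j<\infty$, then there is no consistent estimator, even when $\tilde W=W$.}

\head{Proof:} For uniformity it suffices to consider an arbitrary sequence of parameters and noises. We apply Lemma 4.1 with $g_j(t)=\nu_j\chi(\mu_j(\theta)t)$ and $\eta'=\eta$. Conditions (\ref{ca}) and (\ref{cb}) follow from Lemma 2.1, (\ref{toep}) and (\ref{chi}).

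By (A), $\limsup_j\log\Lambda_j/\log\mu_j(\vartheta_j)\le\kappa$ for every sequence $\vartheta_j\in\Theta$. By Corollary 3.3(i), the value of (\ref{convex}) at the chosen $\phi$ tends to zero as $j\to\infty$, uniformly in $\vartheta$. It is also bounded, as comparison with $\phi=0$ shows. Dilations act continuously on $L_2$, so (\ref{toep}) gives the first part of (\ref{cc}). By (\ref{bias}), for every fixed $J$,
$$\sum_{j\le N}|\tr([\phi_j^\vartheta]K_{jj})|\le C\sum_{j\le N}\frac{|\nu_j|}{\sqrt{\lambda_j}\,\Lambda_j}\le C_J+C\sqrt{I_N}\,\Big(\sum_{j>J}\Lambda_j^{-2}\Big)^{1/2}.$$
Since $\sum_j\Lambda_j^{-2}<\infty$, the second part of (\ref{cc}) follows.

If $\tilde W=W$, the relative entropy between the laws of $(u_j)_{j\ge1}$ under $\theta$ and $\theta'$ is $\frac12(\theta-\theta')^2\sum_j\nu_j^2\|A_j\|_{\HS}^2$. When this is finite the two laws are not singular, and no estimator is consistent at both points.

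\head{Minimax lower bound:} We next show that $\eta$ cannot be improved. We need the information to be spread over the modes.

\head{(B)} $I_N\to\infty$, $\ \log j/\log\lambda_j\to\gamma$, and $\nu_j^2/\lambda_j=O(I_j/j)$.

\medskip
This holds whenever $\lambda_j\asymp j^{2m/d}$, $|\nu_j|\asymp j^{m_1/d}$ and $m_1\ge m-d/2$, which is the order condition of Huebner and Rozovskii (1995).

A {\it loss function} is a bounded, continuous, even function $\ell\ge0$ which is nondecreasing on $[0,\infty)$. We use the H\'ajek-Le Cam theorem in the following form (van der Vaart and Wellner (1996), Theorem 3.11.5). Suppose that, for each real $h$ and under $\mathbb P_{N,0}$,
\begin{equation}\label{lan}
\log\frac{d\mathbb P_{N,h}}{d\mathbb P_{N,0}}=h\Delta_N-\frac{\eta h^2}2+o_P(1),\qquad \Delta_N\to\sqrt\eta\,Z\ \mbox{ in law}.
\end{equation}
Then any statistics $V_N$ satisfy
$$\lim_{R\to\infty}\liminf_{N\to\infty}\sup_{|h|\le R}E_{N,h}\,\ell(V_N-h)\ge E\,\ell(Z/\sqrt\eta).$$

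\head{Theorem 4.3:} {\it Suppose that (A) and (B) hold. Let $\theta_0$ be an interior point of $\Theta$ and let $I_N=I_N(\theta_0)$. For every loss function $\ell$ and all estimators $\theta_N^*$ based on $u_1,\dots,u_N$,
\begin{equation}\label{lam}
\lim_{R\to\infty}\liminf_{N\to\infty}\ \sup_{|\theta-\theta_0|\le R/\sqrt{I_N}}\ \sup_{\tilde W\in\cln_1}E\,\ell\big(\sqrt{I_N}(\theta_N^*-\theta)\big)\ge E\,\ell(Z/\sqrt\eta).
\end{equation}
The estimator of Theorem 4.2 attains equality, also with $\cln$ in place of $\cln_1$.}

\head{Proof:} The last assertion follows from Theorem 4.2. For (\ref{lam}) we let $\theta=\theta_0+h/\sqrt{I_N}$ and choose the pairs $(\sigma_j,H_j)$ independently at random, with laws depending on $h$. The risk under the resulting mixture $\mathbb P_{N,h}$ is at most the supremum over $\cln_1$. It therefore suffices to arrange (\ref{lan}). Put
$$\mu_j=\mu_j(\theta_0),\qquad \ve_j=\frac{\nu_j}{\sqrt{2\mu_jI_N}},\qquad \delta_j=\frac{h\nu_j}{\sqrt{I_N}}=h\ve_j\sqrt{2\mu_j}.$$
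Then $\sum_{j\le N}\ve_j^2=1$. By (B), $|\ve_j|\le Cj^{-1/2}$ and $\max_j|\ve_j|\to0$.

\smallskip
{\it Step 1: Gaussian densities.} Let $J_n$ denote the $n$-fold Wiener integral under the Wiener measure $\mathbb W$. For a symmetric kernel $B$ with $\|B\|_{\HS}\le1/2$, put
\begin{equation}\label{chaos}
\cld(B)=\sum_{n\ge0}\frac{J_{2n}(B^{\otimes n})}{2^nn!}.
\end{equation}
We have $E[\cld(B)\exp(J_1(f)-\|f\|^2/2)]=\exp(\langle Bf,f\rangle/2)$. So $\cld(B)$ is the density of the centred Gaussian process whose derivative has covariance $\Id+B$. Since $(2n)!\le(2^nn!)^2$, the map $J_{2n}/(2^nn!)$ is a contraction into $L_2(\mathbb W)$. It follows that, in $L_2(\mathbb W)$,
\begin{equation}\label{lip}
\|\cld(B)-\cld(B')\|\le C\|B-B'\|_{\HS},\qquad \|\cld(B)-1-\tfrac12J_2(B)\|\le C\|B\|_{\HS}^2 .
\end{equation}

Consider one mode and drop the index $j$. Observing $u$ is equivalent to observing $X^{\theta_0}$, whose derivative is $(\Id-\delta A_{\mu+\delta})\xi$. If $\xi$ has covariance $\Id+B$, this derivative has covariance
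\begin{equation}\label{cov}
\Id+B^\delta=(\Id-\delta A_{\mu+\delta})(\Id+B)(\Id-\delta A_{\mu+\delta})^* .
\end{equation}
Now $\|\delta A_{\mu+\delta}\|_{\HS}=O(|\ve|)$, $\ A_{\mu+\delta}-A_\mu=-\delta A_\mu A_{\mu+\delta}$ and $A_\mu+A_\mu^*=[e^{-\mu\,\cdot}]$. Hence, for bounded $\|B\|$ and in the Hilbert-Schmidt norm,
\begin{equation}\label{shift}
B^\delta-B=-h\ve\,[\sqrt{2\mu}\,e^{-\mu\,\cdot}]+O(\ve^2+|\ve|\,\|B\|).
\end{equation}

\smallskip
{\it Step 2: the prior.} Choose $j_N\to\infty$ so slowly that $\sum_{j\le j_N}\ve_j^2\to0$. For $j\le j_N$ take $\sigma_j=0$. For $j_N<j\le N$ put
$$L=\log\mu_j,\qquad \Lambda=\sqrt j\,L^{-4},\qquad s=L^{-2}.$$
By (B) and Corollary 3.3(ii), there are $c_i,z_i$ satisfying (\ref{coef}) such that $k(t)=\sum_ic_it^{z_i-1/2}$ obeys
\begin{equation}\label{imit}
\big\|k-\sqrt{2\mu}\,\big(e^{-\mu\,\cdot}-\chi(\mu\,\cdot)\big)\big\|_{L_2(0,1)}\to0 .
\end{equation}
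This limit and those in Step 3 are uniform in $j_N<j\le N$. Let $B_i=s[t^{z_i-1/2}]$. Then $B_i=\sigma^2K_H$, where $H=z_i/2+3/4\in\cle$ and $\sigma^2\le8s/3\le M$ for large $N$. Also $\|B_i\|_{\HS}^2\le s^2/z_i\le L^{-3}$.

We give the mode the fractional component $B_i$ with probability
$$\pi_i(h)=s^{-1}\big(L|\ve c_i|+h\ve c_i\big),$$
and no fractional component with the remaining probability. For large $N$ these numbers are nonnegative, and $\sum_i\pi_i(h)\le2L^3|\ve|\Lambda\le C/L$. The density of $X^{\theta_0}$ is
$$q_h=\cld(0^\delta)+\sum_i\pi_i(h)\big(\cld(B_i^\delta)-\cld(0^\delta)\big),$$
where $0^\delta$ is $B^\delta$ for $B=0$. In particular $q_0\ge1/2$ for large $N$, and $q_0\to1$ in $L_2(\mathbb W)$.

\smallskip
{\it Step 3: expansion of the density.} We have
\begin{align*}
q_h-q_0={}&\big(\cld(0^\delta)-1\big)+\sum_i\pi_i(h)\big\{\cld(B_i^\delta)-\cld(B_i)-\cld(0^\delta)+1\big\}\\
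&+\frac{h\ve}s\sum_ic_i\big(\cld(B_i)-1\big).
\end{align*}
By (\ref{lip}) and (\ref{shift}), the first term is $-\frac12h\ve J_2([\sqrt{2\mu}\,e^{-\mu\,\cdot}])+O(\ve^2)$ and the second is $O(|\ve|/L)$, both in $L_2(\mathbb W)$. In the third, the terms $n=1$ of (\ref{chaos}) give $\frac12h\ve J_2([k])$.

The coefficients $c_i$ may be large, so the terms $n\ge2$ must be estimated together. Let $F(x)=\sum_ic_ie^{-z_ix}$. Its norm in $L_2(0,\infty)$ is bounded by (\ref{imit}). The kernel of $\sum_ic_iB_i^{\otimes n}$ is $s^nk(r_1\cdots r_n)$, where $r_1,\dots,r_n$ are the time lags. The substitution $r_l=e^{-x_l}$ gives
\begin{align*}
\Big\|\sum_ic_iB_i^{\otimes n}\Big\|_{\HS}^2&\le(2s^2)^n\int_{(0,\infty)^n}F(x_1+\dots+x_n)^2\,dx_1\cdots dx_n\\
&=(2s^2)^n\int_0^\infty\frac{x^{n-1}}{(n-1)!}F(x)^2dx .
\end{align*}
So the terms $n\ge2$ together have squared norm at most
$$2h^2\ve^2\int_0^\infty\big(e^{2x/L^4}-1\big)F(x)^2dx .$$
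The integral over $x\le L^3$ is $O(1/L)$. By (\ref{coef}), $|F(x)|\le\Lambda e^{-x/L}$, so the integral over $x>L^3$ is at most $\Lambda^2Le^{-L^2}$. This tends to zero because $\log\Lambda=O(L)$. Using (\ref{imit}) and restoring the index, we obtain
\begin{equation}\label{expand}
q_{j,h}-q_{j,0}=\ve_j(hY_j+R_j),\qquad \max_{j\le N}\|R_j\|_{L_2(\mathbb W)}\to0,
\end{equation}
where $Y_j=-\frac12J_2([\sqrt{2\mu_j}\,\chi(\mu_j\,\cdot)])$. For $j\le j_N$ the same formula holds with $q_{j,0}=1$ and with $e^{-t}$ in place of $\chi(t)$.

\smallskip
{\it Step 4: local asymptotic normality.} Under $\mathbb W$, both $Y_j$ and $R_j$ have mean zero, and the fourth moments of the $Y_j$ are bounded. By Lemma 2.1 and (\ref{chi}), $EY_j^2\to\eta$ uniformly in $j>j_N$.

Under $\mathbb P_{N,0}$, the variables $Y_j/q_{j,0}$ are therefore independent and centred, with bounded fourth moments. Their variances $\int Y_j^2q_{j,0}^{-1}d\mathbb W$ tend to $\eta$ uniformly in $j>j_N$. Lyapunov's theorem gives
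$$\Delta_N=\sum_j\ve_jY_j/q_{j,0}\to\sqrt\eta\,Z\quad\mbox{in law}.$$
The variables $R_j/q_{j,0}$ are independent and centred as well, with uniformly small variances. Put $x_j=q_{j,h}/q_{j,0}-1$. By (\ref{expand}) and Chebyshev's inequality,
$$\sum_jx_j=h\Delta_N+o_P(1),\qquad \sum_jx_j^2=\eta h^2+o_P(1),\qquad \max_j|x_j|=o_P(1).$$
Expanding $\sum_j\log(1+x_j)$ proves (\ref{lan}).

\head{Remarks:} (i) Let $\cle=[H_0,1]$ with $1/2<H_0\le3/4$. By (\ref{tau}) and (\ref{pint}), $\tau$ solves $2\pi\tau\sqrt{\tau^2+1/4}=\gamma$. For $\gamma=d/2$ this is (\ref{tauheat}), and $\eta\approx0.706,\ 0.503,\ 0.375$ for $d=1,2,3$. On a smooth bounded domain with Dirichlet conditions, this covers $du=\theta\triangle u\,dt+d\tilde W$ for $d\ge1$, and $du=(\triangle u-\theta u)dt+d\tilde W$ for $d\ge2$, with $\Theta\subset(0,\infty)$.

(ii) By Proposition 3.4, $\eta=1$ for every $\gamma$ if and only if $\cle\cap(3/4,1]$ has capacity zero. Let $\cle=[H_0,H_1]$ with $H_0<H_1$, and let $\gamma>0$. Then $\eta=1$ if $H_1\le3/4$, and $\eta<1$ if $H_0\le3/4<H_1$. If $H_0>3/4$, there is a critical dimension: $\eta=1$ exactly when
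$$\gamma\le(4H_0-3)\,{\bf K}\Big(\frac{4H_0-3}{4H_1-3}\Big).$$
The prior in Theorem 4.3 uses only indices in the open interval $(3/4,1)$, and its weights $\sigma_j$ tend to zero.

(iii) For a fixed $\theta$ and a fixed noise, the limit law in Theorem 4.2 extends to a nonzero initial condition and an additional term $F\,dt$ on the right of (\ref{spde}). The term $F$ may depend nonlinearly on $u$. Assume that its coordinates $F_j$ are observed and that
$$\lambda_j^{1/2}u_j(0)^2+\lambda_j^{-1/2}\|F_j\|_{L_2(0,1)}^2\to0\quad\mbox{a.s.}$$
Subtract $u_j(0)+\int_0^tF_j\,ds$ from the residuals, so that $S_0$ is unchanged. As in Cialenco and Glatt-Holtz (2011), split $u_j=A_j\xi_j+v_j$. Then $\|v_j\|=o(\lambda_j^{-3/4})$ a.s., and $\|\Phi_j\|_{\HS}\le C|\nu_j|\lambda_j^{-1/2}$. The changes in $S_1$ and $S_2$ are at most
$$\sum_j|\nu_j|\,\|\Phi_j\xi_j\|\,\|v_j\|\quad\mbox{and}\quad\sum_j\nu_j^2\big(\|\Phi_jA_j\xi_j\|\,\|v_j\|+\|\Phi_j\|\,\|v_j\|^2\big).$$
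Both are $o_P(I_N)$ by (\ref{toep}). The integral defining $\tilde\theta_N$ changes by a factor $1+O_P(\lambda_i^{-1/4})$. So the proof applies unchanged.

\section{Parametric estimation when the modes have a common noise law}

In the model of Prakasa Rao (2021) the $\tilde W_j$ are identically distributed. We now show that the loss of information persists in the class $\cln_c$, where all the modes share one unknown mixture. We assume the following.

\head{(C)} $\nu_j\sim c_1j^\alpha$ and $\mu_j(\theta)\sim c_2(\theta)j^{1/\gamma}$ uniformly in $\theta\in\Theta$, where $c_1\ne0$, $c_2>0$, $\gamma>0$ and $\beta=\alpha-1/(2\gamma)>-1/2$.

\head{Theorem 5.1:} {\it Suppose that (A) and (C) hold, and put
$$\eta_c=1-\int_{-\tau}^\tau\frac{2\beta+1}{(1+\beta)^2+y^2/\gamma^2}\,\frac{dy}{\cosh\pi y}.$$
There is an estimator for which $\sqrt{\eta_cI_N}\,(\hat\theta_N-\theta)\to Z$ in law, uniformly over $\Theta$ and $\cln_c$. The bound (\ref{lam}) holds with $\cln_c$ and $\eta_c$ in place of $\cln_1$ and $\eta$.}

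\head{Proof:} Note that $\eta_c\ge\eta>0$. Let
$$\zeta(t)=\int_0^1r^\alpha\exp(-r^{1/\gamma}t)\,dr .$$
The integrand has norm $r^\beta/\sqrt2$ in $L_2(0,\infty)$. The Fourier transform of $U\zeta$ is $\Gamma(\frac12+iy)/(1+\beta-iy/\gamma)$. Hence, with the splitting $\zeta=\zeta^0+\zeta^1$ of Section 3,
$$\eta_c=1-2(2\beta+1)\|\zeta^0\|^2 .$$
Approximating integrals by Riemann sums, we get, uniformly in $\theta$,
\begin{equation}\label{riem}
I_N\sim\frac{N\nu_N^2}{2(2\beta+1)\mu_N},\qquad \sqrt{\mu_N}\,\Big\|\frac1{N\nu_N}\sum_{j\le N}\nu_je^{-\mu_j\,\cdot}-\zeta(\mu_N\,\cdot)\Big\|\to0 .
\end{equation}
Put
$$g_j^\theta(t)=\nu_je^{-\mu_j(\theta)t}-\nu_N\zeta^0(\mu_N(\theta)t).$$
We have $\langle\zeta,\zeta^0\rangle=\|\zeta^0\|^2$. By Lemma 2.1 and (\ref{riem}), both sums in (\ref{ca}), formed with $g_j=g_j^\theta$, are equal to
$$I_N-N\nu_N^2\mu_N^{-1}\|\zeta^0\|^2+o(I_N)=\eta_cI_N+o(I_N).$$
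Lemma 2.1, applied to each of the two terms of $g_j^\theta$, gives (\ref{cb}).

\smallskip
{\it The estimator.} For $\vartheta\in\Theta$ choose $\tilde\phi_j\in C_c^\infty(0,1)$ with $\sum_j\|\tilde\phi_j-g_j^\vartheta\|^2_{L_2(0,1)}\le1$. Choose $\phi$ within $1/N$ of the infimum of (\ref{convex}) for $\varphi=\zeta$, $\mu=\mu_N(\vartheta)$ and $\Lambda=\sqrt N$. Put
$$\phi_j^\vartheta=\tilde\phi_j-\frac1N\sum_{l\le N}\tilde\phi_l+\nu_N\phi .$$
By (\ref{riem}) and Corollary 3.3(i), both $N^{-1}\sum_lg_l^\vartheta$ and $\nu_N\phi$ lie within $o(\sqrt{I_N/N})$ of $\nu_N\zeta^1(\mu_N(\vartheta)\,\cdot)$ in $L_2(0,1)$. Together with the continuity of dilations, this gives the first part of (\ref{cc}). In $\cln_c$ the operator $K_{jj}$ does not depend on $j$, and $\sum_j\phi_j^\vartheta=N\nu_N\phi$. So (\ref{bias}) gives
$$\Big|\sum_j\tr([\phi_j^\vartheta]K_{jj})\Big|\le2MN|\nu_N|\,\clb(\phi)=o(\sqrt{I_N}).$$
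Lemma 4.1 now proves the first assertion.

\smallskip
{\it The lower bound.} Keep the notation $\mu_j,\ve_j,\delta_j$ of the proof of Theorem 4.3. Put $L=\log\mu_N$, $\Lambda=\sqrt N L^{-2}$ and $\bar\ve=\nu_N/\sqrt{\mu_NI_N}=O(N^{-1/2})$. Let $k(t)=\sum_ic_it^{z_i-1/2}$ be given by Corollary 3.3(ii) for $\varphi=\zeta$. Under $\mathbb P_{N,h}$, let $\theta=\theta_0+h/\sqrt{I_N}$ and give every $\xi_j$ the covariance $\Id+B(h)$, where
$$B(h)=\sum_i\big(L|\bar\ve c_i|+h\bar\ve c_i\big)\,[t^{z_i-1/2}] .$$
For large $N$ the coefficients are nonnegative and their sum is $O(1/L)$. So this noise belongs to $\cln_c$, and $\|B(h)\|=O(1/L)$.

Let $\Sigma_h$ be the covariance of the derivative of $(X_1^{\theta_0},\dots,X_N^{\theta_0})$. By (\ref{cov}) and (\ref{shift}), the $j$-th block of $\Sigma_h-\Sigma_0$ is
$$h\bar\ve\,[k]-\delta_j[e^{-\mu_j\,\cdot}]+o(|\ve_j|)=-hI_N^{-1/2}[g_j^{\theta_0}]+o(|\ve_j|+N^{-1/2})$$
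in the Hilbert-Schmidt norm, uniformly in $j$. Since $\|\Sigma_0-\Id\|\to0$, the operator $\Sigma_0^{-1/2}(\Sigma_h-\Sigma_0)\Sigma_0^{-1/2}$ differs from $-hI_N^{-1/2}\oplus_j[g_j^{\theta_0}]$ by $o(1)$ in that norm. By (\ref{ca}) and (\ref{cb}), its eigenvalues $d_i$ satisfy $\sum_id_i^2\to2h^2\eta_c$ and $\max_i|d_i|\to0$. Under $\mathbb P_{N,0}$ the log-likelihood ratio is
$$\frac12\sum_i\Big(\frac{d_iZ_i^2}{1+d_i}-\log(1+d_i)\Big)=\frac12\sum_id_i(Z_i^2-1)-\frac14\sum_id_i^2+o_P(1).$$
The first term on the right is $h\Delta_N+o_P(1)$, where $\Delta_N$ is the centred quadratic form with operator $-\frac12I_N^{-1/2}\oplus_j[g_j^{\theta_0}]$ in the whitened observations. By Lyapunov's theorem $\Delta_N\to\sqrt{\eta_c}\,Z$ in law. Thus (\ref{lan}) holds with $\eta_c$, and the bound follows.

\head{Remarks:} We have $\eta_c<1$ exactly when $\tau>0$. So the thresholds in Remark (ii) of Section 4 also hold for a common noise law. Both lower bounds use a number of distinct Hurst indices which grows with $N$. They are not claimed for a model with a fixed finite number of indices in total. The results are asymptotic, and we have not obtained a rate for the normal approximation. Components with $H<1/2$ dominate the Brownian part at high frequencies and are not covered.

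\head{References:}
\begin{description}
\item Al-Harby, A., and Mliki, E. (2026) Plug-in inference for multi-mixed fractional Brownian motion with drift and unknown Hurst indices, arXiv:2609.16976.

\item Cai, C., Chigansky, P., and Kleptsyna, M. (2016) Mixed Gaussian processes: a filtering approach, {\it Ann. Probab.}, {\bf 44}, 3032-3075.

\item Cai, C., and Zhang, C. (2025) LAN property for the drift and Hurst parameters in the mixed fractional O-U process with continuous observations, arXiv:2510.17233.

\item Cheridito, P. (2001) Mixed fractional Brownian motion, {\it Bernoulli}, {\bf 7}, 913-934.

\item Chigansky, P., and Kleptsyna, M. (2019) Statistical analysis of the mixed fractional Ornstein-Uhlenbeck process, {\it Theory Probab. Appl.}, {\bf 63}, 408-425.

\item Cialenco, I. (2018) Statistical inference for SPDEs: an overview, {\it Stat. Inference Stoch. Process.}, {\bf 21}, 309-329.

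\item Cialenco, I., and Glatt-Holtz, N. (2011) Parameter estimation for the stochastically perturbed Navier-Stokes equations, {\it Stochastic Process. Appl.}, {\bf 121}, 701-724.

\item Cialenco, I., Lototsky, S.V., and Posp\'\i\v sil, J. (2009) Asymptotic properties of the maximum likelihood estimator for stochastic parabolic equations with additive fractional Brownian motion, {\it Stoch. Dyn.}, {\bf 9}, 169-185.

\item Dhaene, G., and Weidner, M. (2023) Approximate functional differencing, arXiv:2301.13736.

\item Donoho, D.L., and Liu, R.C. (1991) Geometrizing rates of convergence, III, {\it Ann. Statist.}, {\bf 19}, 668-701.

\item Huebner, M., Khasminskii, R., and Rozovskii, B.L. (1993) Two examples of parameter estimation for stochastic partial differential equations, In {\it Stochastic Processes: A Festschrift in Honour of Gopinath Kallianpur}, Springer, New York, pp. 149-160.

\item Huebner, M., and Rozovskii, B.L. (1995) On asymptotic properties of maximum likelihood estimators for parabolic stochastic PDE's, {\it Probab. Theory Related Fields}, {\bf 103}, 143-163.

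\item K\v r\'\i\v z, P. (2019) A space-consistent version of the minimum-contrast estimator for linear stochastic evolution equations, arXiv:1901.00653.

\item K\v r\'\i\v z, P., and \v Snup\'arkov\'a, J. (2022) Pathwise least-squares estimator for linear SPDEs with additive fractional noise, arXiv:2203.05234.

\item Lepski, O., Nemirovski, A., and Spokoiny, V. (1999) On estimation of the $L_r$ norm of a regression function, {\it Probab. Theory Related Fields}, {\bf 113}, 221-253.

\item Maleki Almani, H., and Sottinen, T. (2023) Multi-mixed fractional Brownian motions and Ornstein-Uhlenbeck processes, {\it Modern Stochastics: Theory and Applications}, {\bf 10}, 343-366.

\item Maleki Almani, H., and Sottinen, T. (2024) Parameter estimation for multi-mixed fractional Ornstein-Uhlenbeck processes by generalized method of moments, arXiv:2401.05114.

\item Newman, D.J. (1964) Rational approximation to $|x|$, {\it Michigan Math. J.}, {\bf 11}, 11-14.

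\item Neyman, J., and Scott, E.L. (1948) Consistent estimates based on partially consistent observations, {\it Econometrica}, {\bf 16}, 1-32.

\item Prakasa Rao, B.L.S. (2021) Parametric estimation for processes driven by infinite dimensional mixed fractional Brownian motion, arXiv:2103.05264.

\item Saff, E.B., and Totik, V. (1997) {\it Logarithmic Potentials with External Fields}, Springer, Berlin.

\item van der Vaart, A.W., and Wellner, J.A. (1996) {\it Weak Convergence and Empirical Processes}, Springer, New York.
\end{description}
\end{document}
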